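# Small-noise minimax rates for the structural mean of a sample of curves with an unknown landmark distribution

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that $n$ curves are obtained by warping a structural mean $\mu$ with random hidden landmarks, and are recorded on a fixed grid with normal errors of known variance $\sigma^2$. Gervini & Gasser (2005) take the landmark distribution as known and state a $\sqrt n$ rate. We study how far this assumption and this rate can be improved. The warping rule is known, $\mu$ has Hölder smoothness $s>1$, and its slope is bounded away from zero on the range of a few warped grid points. Error is measured uniformly over an interior part of the range visited by the grid, away from nonsmooth knots.

For one landmark and any regular rule that is not a reparametrised shift, three suitably placed observations per curve determine $\mu$ in a Lipschitz way, whatever the landmark distribution with a given support. Two observations never do. On such grids, for $\sigma\le n^{-\gamma}$ with any $\gamma>0$, the minimax rate is

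$$\Big(\frac{\log n}{n}\Big)^{s}+\Big(\frac{\sigma^2\log n}{n}\Big)^{s/(2s+1)}+\frac{\sigma^s}{\{\log(e+n\sigma^{2s-1}/\log n)\}^{s/2}},$$

whether the landmark density is a known truncated normal or is only known to be bounded above and below. Uniform $\sqrt n$-consistency is thus possible exactly when $\sigma=O\{n^{-1/(2s)}(\log n)^{1/2}\}$, and smaller noise gives faster rates. For $p\ge2$ separated landmarks with linear interpolation we obtain the same stability from $3p-1$ observations, and risk bounds that match at the larger noise levels. We also bound the error of maximum likelihood under a wrong landmark density.

*Some key words:* Curve registration; Deconvolution; Expanding map; Hidden landmark; Identifiability; Minimax lower bound.

## 1 Introduction

In a longitudinal growth study every child is measured at the same few ages, but the growth spurts occur at ages that differ from child to child. The curve of interest is the structural mean, which describes growth once these differences in timing are removed. Gervini & Gasser (2005) treat the spurt ages as hidden landmarks $\theta$, interpolate between them to obtain a warping function $g(t,\theta)$, and integrate $\theta$ out of the likelihood.

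Their Theorem 1 concerns a fixed grid, a known density $f$ of $\theta$ and no amplitude variation. It states consistency and a $\sqrt n$ rate. They also report, on empirical grounds, that the estimator tolerates a wrong $f$, and they suggest that the form of $g$ matters little. We ask whether $f$ is needed at all, and whether $n^{-1/2}$ is the best rate one can hope for.

Earlier work suggests that neither can be improved. The likelihood methods of Rønn (2001) and Rønn & Skovgaard (2009) specify a model for the warping distribution. Bigot & Gadat (2010) obtain minimax rates for continuously observed shifted curves with a known shift density. Bigot & Gendre (2013) dispense with that density, but let the grid size go to infinity and recover $\mu$ only up to a shift. Chakraborty & Panaretos (2021) prove identifiability from complete curves, given the mean of the warping process. With one observation per curve the problem is essentially unlinked regression (Rigollet & Weed, 2019), where Durot & Mukherjee (2024) show that the risk remains at least of order $n^{-1/2}$ however small the noise.

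We show that hidden landmark models behave differently. The noiseless observation vectors lie on a curve or surface in $\mathbb R^m$, and on suitable grids this set alone determines $\mu$, with no loss of accuracy. No probabilities need be estimated, so both the dependence on $f$ and the barrier at $n^{-1/2}$ disappear. For shifts on an equispaced grid both remain, so the form of $g$ is decisive. For one landmark and polynomially small noise, a matching lower bound gives the exact extent of the improvement.

The closest identification argument that we know of comes from econometrics, where D'Haultfœuille & Février (2015) and Torgovitsky (2015) iterate monotone maps to identify models with discrete instruments. Here the maps are generated by the input grid. We show that they can be combined into an expansion, and then exploit the rigidity of expanding maps, an idea that goes back to Shub (1969).

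The assumptions are set out in §2, and the stability theorem and its converse are given in §3. An estimator is constructed in §4. Minimax rates and the robustness of maximum likelihood are treated in §5, and §6 lists what remains open. Proofs are in the Appendix.

## 2 Warping model and input grid

We observe

$$x_{ij}=\mu\{g(t_j,\theta_i)\}+\sigma\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,m).\tag{1}$$

The $\varepsilon_{ij}$ are standard normal, the $\theta_i$ have density $f$ on a compact box $\Theta\subset\mathbb R^p$, and all are independent. The grid, $\Theta$, $\sigma\ge0$ and the function $g$, with values in $[0,1]$, are known. Put

$$c_j(\theta)=g(t_j,\theta),\qquad v^\mu(\theta)=\big[\mu\{c_j(\theta)\}\big]_{j=1}^m,\qquad\Gamma_\mu=v^\mu(\Theta).$$

We assume that the $c_j$ are Lipschitz and that $c_1<\cdots<c_m$ on $\Theta$. In a hidden landmark model, $g(\cdot,\theta)$ interpolates $(0,0)$, the points $(\theta_k,\theta_{0k})$ and $(1,1)$, where $0<\theta_{01}<\cdots<\theta_{0p}<1$ are fixed knots.

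Fix $\kappa\in(0,1)$ and nondegenerate compact boxes with $\Theta_0\subset\operatorname{int}\Theta_*$ and $\Theta_*\subset\operatorname{int}\Theta$. A few grid points, called *anchors*, must form one of the following designs. The other grid points are arbitrary.

**Design A** ($p=1$). Each $c_j$ is analytic outside a finite set. There is a union $J$ of one or two compact intervals such that $g$ is analytic near $J\times\Theta_*$. On each rectangle of $J\times\Theta$, the difference quotients of $g$ in $t$ and of $-g$ in $\theta$ lie in $[\kappa,1/\kappa]$. We call such a rule *regular*.

The anchors are the endpoints of two nondegenerate intervals $J_1,J_2\subset J$, which may share an endpoint. Let $\bar t_1,\bar t_2$ be their midpoints and $\Delta$ the larger of their lengths, and define

$$q(t,\theta)=-\frac{\partial g/\partial t}{\partial g/\partial\theta},\qquad\rho(\theta)=\log\frac{q(\bar t_1,\theta)}{q(\bar t_2,\theta)}.$$

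We require

$$\max_{\Theta_0}\rho-\min_{\Theta_0}\rho>C_0\Big(\Delta^2+\Delta\max_{\Theta_*}|\rho'|\Big).\tag{2}$$

The constant $C_0$ is fixed in the proof of Lemma 1 and does not depend on the grid.

**Design B** ($p\ge2$). Interpolation is linear, and $\Theta$ is a product of disjoint intervals of $(0,1)$, in increasing order. The anchors lie in $(0,1)$ and form $p+1$ groups: one point before the first interval, three points between each two consecutive intervals, and one point after the last. Here $J$ is the union of the convex hulls of the groups.

Condition (2) can be met by three points for every regular rule except shifts. Suppose that $J$ is an interval and that $\partial_t\partial_\theta\log q(t_*,\cdot)$ is not identically zero on $\Theta_0$ for some $t_*\in J$. For adjacent intervals $J_1,J_2$ close to $t_*$ we have $\Delta/2\le|\bar t_1-\bar t_2|\le\Delta$ and

$$\rho'(\theta)=(\bar t_1-\bar t_2)\{\partial_t\partial_\theta\log q(t_*,\theta)+o(1)\}.$$

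The left side of (2) is then of exact order $\Delta$, and the right side is $O(\Delta^2)$. Hence any three grid points of $J$ close enough to $t_*$ satisfy (2).

If there is no such $t_*$, then $q$ factorises on $J\times\Theta_0$. In that case $g(t,\theta)=G\{a(t)-\tilde a(\theta)\}$ for monotone functions $G,a,\tilde a$, which is a reparametrised shift. This criterion is classical in web geometry (Blaschke & Bol, 1938).

*Example 1.* Take the shape-preserving cubic rule used by Gervini & Gasser (2005), with $\theta_{01}=1/2$. Let $J\subset(0,1/2)$, and let $\Theta_0$ and $\Theta$ be short intervals around $1/2$. To the left of the landmark, $g$ is a cubic in $t$ with coefficients analytic in $\theta$, and

$$g(t,\theta)=t-4t(1-t)(\theta-1/2)+O\{(\theta-1/2)^2\}.$$

So the rule is regular. If it were a reparametrised shift then, because $g(\cdot,1/2)$ is the identity, $g\{g(t,\theta),\theta\}$ would locally equal some $g(t,\theta')$. This is impossible, since the composition has degree at least four for $\theta\neq1/2$ near $1/2$. Three anchors therefore suffice.

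*Example 2.* For linear interpolation with $p=1$, we have $q=\theta/t$ when $t<\theta$ and $q=(1-\theta)/(1-t)$ when $t>\theta$. A close pair of anchors on each side of $\Theta_*$ gives $\rho(\theta)=\log\{\theta/(1-\theta)\}$ plus a constant, so (2) holds. Here $\Theta=[0,1]$ is allowed.

For $s>1$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]$, based on $\lceil s\rceil-1$ derivatives. The parameter spaces are

$$\mathcal M=\{\mu:\|\mu\|_s\le L,\ |\mu'|\ge\kappa\text{ on }g(J\times\Theta)\},\qquad\mathcal F=\{\text{densities }f:\kappa\le f\le1/\kappa\text{ on }\Theta\}.$$

Outside $g(J\times\Theta)$ the mean may have peaks, troughs and flat parts. We assume that $\mathcal M$ contains a polynomial $\mu_0$ satisfying both inequalities strictly; $\mu_0(u)=u$ will do if $L$ is large. Let $f_0$ be a product of normal densities truncated to $\Theta$, and take $\kappa$ so small that $\kappa<f_0<1/\kappa$.

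The data say nothing about $\mu$ at points that no warped time reaches. For each $j$, choose a compact, possibly empty, set $\Omega_j\subset\Theta_0$ near which $c_j$ is of Hölder class $s$, with $\Omega_j=\Theta_0$ for anchors. Our loss is

$$\|\hat\mu-\mu\|_S=\sup_S|\hat\mu-\mu|,\qquad S=\bigcup_jc_j(\Omega_j).$$

In the examples and in Design B, the smoothness requirement removes only arbitrarily small fixed neighbourhoods of the knots. In Example 1 with $s\le2$ it removes nothing, because each $c_j$ has a Lipschitz derivative.

Below, $c$ and $C$ denote positive constants that may depend on all these fixed objects, but not on $n$, $\sigma$, $\mu$ or $f$.

## 3 Identifiability and stability

**Theorem 1.** *Under Design A or B, for all $\mu,\nu\in\mathcal M$,*

$$\max_j\sup_{c_j(\Theta_0)}|\mu-\nu|\le C\sup_{v\in\Gamma_\mu}\operatorname{dist}(v,\Gamma_\nu).$$

The distribution of $x_i$ determines that of $v^\mu(\theta_i)$, and hence its support. At every noise level, therefore, $\mu$ is identifiable on $\bigcup_jc_j(\Theta_0)$ when the landmark distribution is an arbitrary unknown distribution with support $\Theta$.

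Example 2 shows the mechanism. If $t<t'$ lie to the left of the landmark, then $g(t,\theta)=g(t',\theta t'/t)$. By matching values of two coordinates, one can read off from $\Gamma_\mu$ which pairs of individuals have landmarks in the ratio $t'/t$. The anchors on the right reveal ratios of $1-\theta$ in the same way. A relabelling of the landmarks that is compatible with $\Gamma_\mu$ must thus commute with a dilation about $0$ and a dilation about $1$. Alternating runs of these dilations magnify any displacement indefinitely, which is impossible in a bounded interval.

The next result shows that three observations are necessary, and that shifts are a real exception. For $\mathcal G\subset\mathcal F$, define the minimax risk

$$R_n(\sigma,\mathcal G)=\inf_{\hat\mu}\sup_{\mu\in\mathcal M,\,f\in\mathcal G}E\|\hat\mu-\mu\|_S.$$

**Proposition 1.** *Let $p=1$, let $g$ be regular with $J=[t_1,t_m]$, and let $S\supset c_1(\Theta_0)$. Suppose that either $m=2$, or $g(t,\theta)=t-\theta$ and the grid is equispaced. Then, for all $n$ and all $\sigma\ge0$,*

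$$R_n(\sigma,\mathcal F)\ge c,\qquad R_n(\sigma,\{f_0\})\ge cn^{-1/2}.$$

## 4 The estimator

We estimate $\Gamma_\mu$ as a graph and then select a mean that fits it. As *base* coordinates take one anchor in Design A, and the first anchor of each of the first $p$ groups in Design B. Let $y^\mu(\theta)$ and $U_i$ be the corresponding subvectors of $v^\mu(\theta)$ and $x_i$.

The map $y^\mu$ is triangular, with diagonal slopes bounded away from zero. Uniformly in $\mu\in\mathcal M$, it is bi-Lipschitz on $\Theta$ and a diffeomorphism of Hölder class $s$ on $\Theta_*$. Thus $\Gamma_\mu$ is the graph of the Lipschitz functions $F_j^\mu=v_j^\mu\circ(y^\mu)^{-1}$.

For nonbase $j$, estimating $F_j^\mu$ is a regression problem with errors in variables. We use the deconvolved local polynomial estimator of Delaigle, Fan & Carroll (2009). Let $K\ge0$ have $K(0)>0$ and a smooth, compactly supported Fourier transform. Let $\pi(z)$ be the vector of monomials on $\mathbb R^p$ of degree less than $s$, beginning with $1$.

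Given a bandwidth $b$, put $\omega=\sigma/b$, and let $\mathcal D$ be the operator that multiplies Fourier transforms by $\exp(\omega^2|\xi|^2/2)$. With $Z_i=(U_i-y)/b$, define

$$\hat G=\frac1{nb^p}\sum_i\mathcal D(K\pi\pi^\top)(Z_i),\qquad\hat h_j=\frac1{nb^p}\sum_ix_{ij}\,\mathcal D(K\pi)(Z_i).$$

Let $\hat F_j(y)$ be the first entry of $\hat G^{-1}\hat h_j$, or zero if $\hat G$ is singular. We compute it on a lattice of mesh $b^s$, and use a nearest lattice point elsewhere. The bandwidth is $b=C_1b_p$, where

$$b_p=\Big(\frac{\log n}n\Big)^{1/p}+\Big(\frac{\sigma^2\log n}n\Big)^{1/(2s+p)}+\frac{\sigma}{\{\log(e+\Lambda_p)\}^{1/2}},\qquad\Lambda_p=\frac{n\sigma^{2s+p-2}}{\log n}.\tag{3}$$

Call $\nu\in\mathcal M$ *acceptable* if

(a) at most $\eta_2n$ of the $x_i$ are farther than $\eta_2$ from $\Gamma_\nu$, and

(b) $|F_j^\nu-\hat F_j|\le C_2b^s$ on $y^\nu(\Omega_j^+)$ for every nonbase $j$.

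The constants and the neighbourhoods $\Omega_j^+$ of $\Omega_j$ are specified in the Appendix. The estimator $\hat\mu$ is the first acceptable member of a fixed uniformly dense sequence in $\mathcal M$, or $\mu_0$ if there is none. It does not involve $f$.

## 5 Asymptotics and robustness

**Theorem 2.** *Assume Design A or B, and fix $\gamma>0$. There are $c,C,n_0$ such that, for $n\ge n_0$ and $0\le\sigma\le n^{-\gamma}$,*

$$c\,b_1^s\le R_n(\sigma,\{f_0\})\le R_n(\sigma,\mathcal F)\le C\,b_p^s.$$

*The upper bound is achieved by the estimator of §4. Under Design A, both risks are of exact order $b_1^s$.*

With one landmark, then, knowing $f$ improves the risk by at most a constant factor. For $\sigma=n^{-\gamma}$ there are three regimes.

| Noise exponent | Minimax rate under Design A |
|---|---|
| $0<\gamma<1/(2s-1)$ | $n^{-\gamma s}(\log n)^{-s/2}$ |
| $1/(2s-1)\le\gamma<s$ | $(n^{-1-2\gamma}\log n)^{s/(2s+1)}$ |
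| $\gamma\ge s$ | $(\log n/n)^s$ |

**Corollary 1.** *Let $R_n$ denote either risk in Theorem 2.*

(i) *Under Design A, for any sequence $\sigma_n\ge0$, we have $R_n=O(n^{-1/2})$ if and only if $\sigma_n=O\{n^{-1/(2s)}(\log n)^{1/2}\}$. The same holds with $o$ in place of $O$.*

(ii) *Under Design B with $\sigma=n^{-\gamma}$ and $0<\gamma<1/(2s+p-2)$, the risk is of exact order $(\sigma^2/\log n)^{s/2}$. If $p=2$ and $\gamma>1/(2s)$, it is $o(n^{-1/2})$.*

(iii) *Under either design with fixed $\sigma>0$, the risk is not $O(n^{-a})$ for any $a>0$.*

The $\sqrt n$ statement of Gervini & Gasser (2005) is pointwise in $\mu$, with $\sigma$ fixed. Part (iii) shows that it cannot be made uniform over these Hölder classes for any estimator. Part (i) gives the noise level at which that rate becomes attainable, and shows that it is beaten below this level.

The stability of §3 also gives a precise form to their observation about robustness.

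**Theorem 3.** *Assume Design A or B, with $0<\sigma\le1$ and $n\ge2$. Let $\tilde\mu$ be a measurable maximiser over $\mathcal M$ of the likelihood of (1), computed with any working density $\tilde f\in\mathcal F$. Then*

$$\sup_{\mu\in\mathcal M,\,f\in\mathcal F}E\|\tilde\mu-\mu\|_S\le C\big\{\sigma^{2s/(2s+p)}+(\log n/n)^{s/p}\big\}.$$

Under Design A, maximum likelihood with a wrong density therefore beats $n^{-1/2}$ when $\sigma=o\{n^{-(2s+1)/(4s)}\}$. It is rate-optimal when $\sigma\le(\log n/n)^{s+1/2}$. By Proposition 1, no estimator has these properties for shifts on an equispaced grid.

## 6 Discussion

Fixing the endpoints and interpolating through a landmark does more than make the warping model flexible. In the designs studied here it lets a few observations per curve calibrate the time scale, which an equispaced shift model cannot do with any fixed number of observations.

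The results have several limits. They concern model (1), without amplitude variation and with $g$, $\Theta$ and $\sigma$ known. The constants depend on the grid and may be large when the anchors are very close. The estimator of §4 is a theoretical device and is not adaptive. For $p\ge2$ we have treated only linear interpolation, and our bounds do not match at the smaller noise levels. We have not determined the sharp rate at a nonsmooth knot, or whether maximum likelihood is optimal over the whole range of Theorem 2.

## Appendix

### Proofs of the stability results

Fix boxes $\Theta_0\subset\Theta_1\subset\Theta_2\subset\Theta_3\subset\Theta_*$, each in the interior of the next. For anchors put $\Omega_j^+=\Theta_3$. For other $j$, let $\Omega_j^+\subset\Theta_3$ be a compact neighbourhood of $\Omega_j$ near which $c_j$ is of Hölder class $s$. Then $F_j^\mu$ has uniformly bounded Hölder norm on balls of a fixed radius around the points of $y^\mu(\Omega_j^+)$. We often write $\psi\theta$ for $\psi(\theta)$.

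**Lemma 1.** *Under Design A or B there is $\eta_0>0$ with the following property. Let $\mu,\nu\in\mathcal M$, let $\psi:\Theta\to\Theta$ be any map, and let $d(\theta)$ be the maximum over anchors $j$ of $|v_j^\mu(\theta)-v_j^\nu(\psi\theta)|$. If $\sup_\Theta d\le\eta_0$, then $\psi(\Theta_1)\subset\Theta_2$ and*

$$\sup_{\Theta_0}|\psi\theta-\theta|\le C\sup_{\Theta_1}d.$$

*Proof for Design A.* Write $\Theta=[\alpha,\beta]$, and extend $g$ to $J\times\mathbb R$ with slope $-1$ in $\theta$ outside $\Theta$. For $k=1,2$, let $J_k=[t_k^-,t_k^+]$ have length $\Delta_k$, and define $A_k$ by

$$g(t_k^+,A_k\theta)=g(t_k^-,\theta).$$

This is an increasing bi-Lipschitz bijection of $\mathbb R$, with $\kappa^2\Delta_k\le A_k\theta-\theta\le\Delta_k/\kappa^2$.

*Step 1: approximate commutation.* If $\theta$ and $A_k\theta$ lie in $\Theta$, the definitions give

$$\big|\nu\{g(t_k^+,\psi A_k\theta)\}-\nu\{g(t_k^-,\psi\theta)\}\big|\le d(\theta)+d(A_k\theta).$$

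Both arguments of $\nu$ lie in the interval $g(J_k\times\Theta)$, where $|\nu'|\ge\kappa$. The second equals $g(t_k^+,A_k\psi\theta)$. Hence

$$|\psi A_k\theta-A_k\psi\theta|\le\kappa^{-2}\{d(\theta)+d(A_k\theta)\}.\tag{4}$$

*Step 2: a rough bound.* Given $\theta\in\Theta$, let $l$ be the largest integer with $A_1^l\theta\le\beta$; it is bounded. Iterating (4) and using $\psi A_1^l\theta\le\beta$, we find for small $\eta_0$ that

$$A_1^l\psi\theta\le\beta+C\eta_0<A_1^{l+1}\theta+C\eta_0\le A_1^{l+2}\theta.$$

So $\psi\theta\le A_1^2\theta$. Iterating towards $\alpha$ gives $\psi\theta\ge A_1^{-2}\theta$. Therefore $|\psi\theta-\theta|\le h$, where $h=2\Delta/\kappa^2$.

Condition (2) forces $\Delta<|\Theta_0|/C_0$. We take $C_0$ so large that $2h$ is less than the margins between the boxes. In particular, $\psi(\Theta_1)\subset\Theta_2$.

*Step 3: nearly invariant metrics.* Define $a_k$ on $\Theta_*$ by $a_k'=1/q(\bar t_k,\cdot)$. For $\theta\in\Theta_1$, the solution of $\vartheta'(t)=q\{t,\vartheta(t)\}$ with $\vartheta(t_k^-)=\theta$ follows a level curve of $g$, so $\vartheta(t_k^+)=A_k\theta$. Differentiating with respect to the initial value gives $\log A_k'(\theta)=\int_{J_k}\partial_\theta q(t,\vartheta)\,dt$. Hence

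$$\log\frac{(a_k\circ A_k)'(\theta)}{a_k'(\theta)}=\int_{J_k}q(t,\vartheta)\{\partial_\theta\log q(t,\vartheta)-\partial_\theta\log q(\bar t_k,\vartheta)\}\,dt=O(\Delta_k^3).\tag{5}$$

The last equality holds because the integrand is a constant multiple of $t-\bar t_k$ plus $O(\Delta_k^2)$. The constant in (5) does not depend on the grid.

Put $D_k(\theta)=|a_k(\psi\theta)-a_k(\theta)|$ and $\bar d=\sup_{\Theta_1}d$. By (4) and (5),

$$D_k(A_k\theta)=e^{O(\Delta_k^3)}D_k(\theta)+O(\bar d)$$

whenever $\theta$ and $A_k\theta$ lie in $\Theta_0$. An orbit of $A_k$ makes at most $|\Theta_0|/(\kappa^2\Delta_k)$ steps within $\Theta_0$. So any two points $\theta,\theta'\in\Theta_0$ on one orbit satisfy

$$D_k(\theta')\ge e^{-C_*\Delta^2}D_k(\theta)-C\bar d,\tag{6}$$

with $C_*$ independent of the grid.

*Step 4: expansion.* By Cauchy's mean value theorem, $D_2(\theta)=e^{\rho(\xi)}D_1(\theta)$ for some $\xi$ within $h$ of $\theta$. Start from any $\theta\in\Theta_0$. Follow its $A_1$-orbit to a point of $\Theta_0$ within $h$ of a maximiser of $\rho$ on $\Theta_0$. From there follow the $A_2$-orbit to a point $\theta''\in\Theta_0$ within $h$ of a minimiser. Using (6) twice and changing metric twice, we obtain

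$$D_1(\theta'')\ge\lambda D_1(\theta)-C\bar d,\qquad\log\lambda=\max_{\Theta_0}\rho-\min_{\Theta_0}\rho-4h\max_{\Theta_*}|\rho'|-2C_*\Delta^2.$$

If also $C_0\ge\max(8/\kappa^2,2C_*)$, then (2) gives $\lambda>1$. Since $D_1$ is bounded, taking suprema yields $(\lambda-1)\sup_{\Theta_0}D_1\le C\bar d$. ∎

*Proof for Design B.* It suffices to show, for $i=0,1$, that $|\psi\theta-\theta|\le C\bar d$ on $\Theta_i$, where now $\bar d=\sup_{\Theta_{i+1}}d$.

Fix $\theta\in\Theta_i$ and $1\le k<p$. Let $t<t'<t''$ be the anchors between landmarks $k$ and $k+1$, with $t'=\lambda t+(1-\lambda)t''$. After an affine change of the argument of $\mu$ and $\nu$, their warped times are $u=(t-\theta_k)/(\theta_{k+1}-\theta_k)$ and the analogous $u',u''$. These stay in a compact subset of $(0,1)$ and satisfy $u'=\lambda u+(1-\lambda)u''$. Moreover,

$$\frac u{u''}=\frac{t-\theta_k}{t''-\theta_k},\qquad\frac{1-u}{1-u''}=\frac{\theta_{k+1}-t}{\theta_{k+1}-t''}\tag{7}$$

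are bi-Lipschitz functions of $\theta_k$ and $\theta_{k+1}$, respectively.

Extend $\nu$ from the interval spanned by the warped times of this group to a bi-Lipschitz bijection of $\mathbb R$. Put $H=\nu^{-1}\circ\mu$ on that interval; it is bi-Lipschitz. The warped times at $\psi\theta$ are $w=H(u)+O(\bar d)$ and the analogous $w',w''$, and they obey the same linear relation. Thus

$$H(u')=\lambda H(u)+(1-\lambda)H(u'')+O(\bar d).\tag{8}$$

This holds throughout $\Theta_{i+1}$, and so, by (7), on a neighbourhood of $(u,u'')$ of fixed size.

We now use the doubling argument of Hyers (1941). Put

$$Q(z)=H(u'+z)-H(u'),\qquad Q_1(z)=\lambda\{H(u+z/\lambda)-H(u)\},$$

and define $Q_2$ like $Q_1$, with $u''$ and $1-\lambda$. For a fixed $r>0$, (8) gives $Q(x+y)=Q_1(x)+Q_2(y)+O(\bar d)$ when $|x|,|y|\le r$. Setting either variable to zero shows that $Q_1$ and $Q_2$ equal $Q+O(\bar d)$.

Let $a=Q(r)/r$, so that $c\le|a|\le C$. The bounded function $\tilde Q(z)=Q(z)-az$ is additive up to $O(\bar d)$, and $\tilde Q(\pm r)=O(\bar d)$. For $|z|\le r$ it follows that $2\tilde Q(z)=\tilde Q(z')+O(\bar d)$, where $z'\in[-r,r]$ is one of $2z$ and $2z\pm r$. Taking suprema gives $\tilde Q=O(\bar d)$ on $[-r,r]$. So $H$ is affine with the same slope $a$ near both $u$ and $u''$, up to $O(\bar d)$.

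Next change $\theta_{k+1}$ alone by a small fixed amount. This multiplies $(u,u'')$ by some $1+z$ with $|z|\ge c$, and so changes $(w,w'')$ by $az(u,u'')+O(\bar d)$. The warped times of the preceding group of anchors do not change, so their counterparts under $\psi$ change by $O(\bar d)$. These counterparts determine the $k$th coordinate of $\psi$ in a Lipschitz way, by (7) or, for the outer group, directly. Hence that coordinate, and with it $w/w''$, changes by $O(\bar d)$.

Cross-multiplying gives $az(uw''-u''w)=O(\bar d)$. By (7), $(\psi\theta)_k=\theta_k+O(\bar d)$. Changing $\theta_k$ instead rescales $(1-u,1-u'')$, and the same argument with the following group gives $(\psi\theta)_{k+1}=\theta_{k+1}+O(\bar d)$. ∎

*Proof of Theorem 1.* Let $\bar d$ be the supremum on the right side. As $\mathcal M$ is bounded, we may assume $\bar d\le\eta_0$. Choose $v^\nu(\psi\theta)$ nearest to $v^\mu(\theta)$. By Lemma 1, for $\theta\in\Theta_0$,

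$$|v^\mu(\theta)-v^\nu(\theta)|\le\bar d+C|\psi\theta-\theta|\le C\bar d.\qquad∎$$

For estimation we need a version that asks for high accuracy only away from boundaries and knots.

**Lemma 2.** *Under Design A or B there is $\eta_1>0$ such that, if $\mu,\nu\in\mathcal M$ and every point of $\Gamma_\mu$ is within $\eta_1$ of $\Gamma_\nu$, then*

$$\|\mu-\nu\|_S\le C\max_j\sup\big\{|F_j^\mu(y)-F_j^\nu(y)|:y\in y^\mu(\Omega_j^+)\cap y^\nu(\Omega_j^+)\big\}.$$

*Proof.* Let $M$ be the maximum on the right, and let $\psi_0$ be a nearest-point map as above. Lemma 1 gives $\psi_0(\Theta_1)\subset\Theta_2$. The bi-Lipschitz map $y^\nu$ sends each ball in $\Theta$ onto a set containing a ball of comparable radius about the image of its centre. So for $\theta\in\Theta_1$ and small $\eta_1$, there is $\psi\theta\in\Theta_3$ within $C\eta_1$ of $\psi_0\theta$ such that $y^\nu(\psi\theta)=y^\mu(\theta)$. Put $\psi=\psi_0$ outside $\Theta_1$.

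The discrepancy $d$ of $\psi$ is at most $C\eta_1$ on $\Theta$ and at most $M$ on $\Theta_1$. Lemma 1 gives $|\psi\theta-\theta|\le C\min(\eta_1,M)$ on $\Theta_0$, so $\psi(\Omega_j)\subset\Omega_j^+$ for small $\eta_1$. For $\theta\in\Omega_j$ we conclude that $|v_j^\mu(\theta)-v_j^\nu(\theta)|\le M+C|\psi\theta-\theta|\le CM$. ∎

*Proof of Proposition 1.* Extend $g$ as in Lemma 1 and put $A=c_2^{-1}\circ c_1$. In both cases $c_j=c_1\circ A^{1-j}$. Choose a short closed interval $I\subset\Theta_0$ whose images $A^kI$, $k\in\mathbb Z$, are disjoint and avoid the endpoints of $\Theta$ and the singular points of the $c_j$.

Let $\chi\ne0$ be smooth and supported in $I$. For small $\delta>0$, define $\psi=A^k\circ(\mathrm{id}+\delta\chi)\circ A^{-k}$ on $A^kI$, and $\psi=\mathrm{id}$ elsewhere. This diffeomorphism commutes with $A$ and preserves $\Theta$.

The function $\mu_\delta=\mu_0\circ c_1\circ\psi\circ c_1^{-1}$ satisfies $\|\mu_\delta-\mu_0\|_s\le C\delta$, so it lies in $\mathcal M$. Also $\|\mu_\delta-\mu_0\|_S\ge c\delta$ and $v^{\mu_\delta}=v^{\mu_0}\circ\psi$. If $f_\delta$ is the density of $\psi\theta$ under $f_0$, then $|f_\delta-f_0|\le C\delta$, so $f_\delta\in\mathcal F$.

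The pairs $(\mu_\delta,f_0)$ and $(\mu_0,f_\delta)$ give the same distribution of the data. A fixed $\delta$ proves the first bound. The Kullback–Leibler divergence between the samples under $(\mu_\delta,f_0)$ and $(\mu_0,f_0)$ is at most $n\,\mathrm{KL}(f_\delta,f_0)\le Cn\delta^2$. Le Cam's two-point bound with $\delta=cn^{-1/2}$ proves the second. ∎

### Proof of the upper bound in Theorem 2

Fix a nonbase $j$ and a lattice point $y$ within a small fixed distance of $y^\mu(\Omega_j^+)$. Write $F=F_j^\mu$ and $Y_i=y^\mu(\theta_i)$. The density of $Y_i$ is bounded above, and is bounded below near $y$.

Let $P(z)=\beta^\top\pi(z)$ be the Taylor polynomial of $F(y+bz)$ at $z=0$. Its nonconstant coefficients are $O(b)$. Smoothness near $y$ and boundedness elsewhere give

$$\big|F(Y_i)-P\{(Y_i-y)/b\}\big|\le C|Y_i-y|^s.\tag{9}$$

The operator $\mathcal D$ inverts convolution with the $N(0,\omega^2I)$ density. Hence $E\hat G=b^{-p}E[(K\pi\pi^\top)\{(Y_i-y)/b\}]$, whose smallest eigenvalue is at least $c$. Also $\hat h_j-\hat G\beta=(nb^p)^{-1}\sum_iW_i$, where

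$$W_i=\{x_{ij}-P(Z_i)\}\mathcal D(K\pi)(Z_i)+\{P\,\mathcal D(K\pi)-\mathcal D(PK\pi)\}(Z_i).\tag{10}$$

By (9), $|EW_i|\le Cb^{s+p}$.

The Fourier transforms involved are smooth and compactly supported. So any fixed derivative of $\mathcal D(K\pi)$ or $\mathcal D(K\pi\pi^\top)$ is bounded by $Ce^{C\omega^2}(1+|z|)^{-N}$, for any fixed $N$.

We have $\mathcal D(PK\pi)=P(z-\omega^2\nabla)\mathcal D(K\pi)$. Every term in the second part of (10) therefore carries a factor $O(b\omega^2)=O(\sigma\omega)$. For the first part, note that $|U_i-Y_i|$ is at most both $\sigma|\varepsilon_i|$ and $C(1+|Z_i|)$. With (9), this gives

$$|x_{ij}-P(Z_i)|\le C(b^s+\sigma|\varepsilon_i|)(1+|Z_i|)^s.$$

Altogether,

$$|W_i|\le Ce^{C\omega^2}(b^s+\sigma)(1+|\varepsilon_i|)(1+|Z_i|)^{-p-1}.$$

Given $\varepsilon_i$, the density of $Z_i$ is at most $Cb^p$. Thus $E|W_i|^l\le l!\,b^p\{Ce^{C\omega^2}(b^s+\sigma)\}^l$ for $l\ge2$. The summands of $\hat G$ obey the same bound without the factor $b^s+\sigma$. With $C_3$ the constant in these exponents, put

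$$\xi_n=e^{C_3\omega^2}(1+\sigma/b^s)\{\log n/(nb^p)\}^{1/2}.$$

If $\xi_n\le1$, Bernstein's inequality shows that, with probability at least $1-Cn^{-sp-s}$,

$$\|\hat G-E\hat G\|\le C\xi_n,\qquad|\hat h_j-\hat G\beta|\le Cb^s.$$

These constants do not depend on $C_1$.

We can make $\xi_n$ as small as we wish by increasing $C_1$. If $\omega\le1$, then (3) gives $\xi_n^2\le C(C_1^{-p}+C_1^{-2s-p})$. If $\omega>1$, then $\sigma>b^s$ and $C_1^2<C_1^2\omega^2\le\log(e+\Lambda_p)$. For large $C_1$, therefore, $\Lambda_p$ is large and

$$\xi_n^2\le4e^{2C_3\omega^2}\omega^{2s+p}/\Lambda_p\le4(e+\Lambda_p)^{1/2}/\Lambda_p.$$

It follows that $|\hat F_j(y)-F_j^\mu(y)|\le Cb^s$. There are $O(n^{sp})$ relevant lattice points, so with probability $1-O(n^{-s})$ this holds at all of them, for all nonbase $j$.

Partition $\Theta$ into finitely many boxes on which every $v^\mu$ varies by at most $\eta_1/2$. Choose $\eta_2<\eta_1/3$ so that each box has probability at least $3\eta_2$ under every $f\in\mathcal F$. Except on an event of exponentially small probability, each box contains more than $2\eta_2n$ of the $\theta_i$, and at most $\eta_2n$ of the $\sigma|\varepsilon_i|$ exceed $\eta_2/2$.

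On these events, for large $C_2$ and $n$, every $\nu\in\mathcal M$ uniformly within $b^s$ of $\mu$ is acceptable. Hence $\hat\mu$ is acceptable. By (a), each box contains a $\theta_i$ with $\operatorname{dist}\{v^\mu(\theta_i),\Gamma_{\hat\mu}\}\le3\eta_2/2$, so Lemma 2 applies. By (b), it gives $\|\hat\mu-\mu\|_S\le Cb^s$. The exceptional events contribute $O(n^{-s})=O(b^s)$ to the risk. ∎

### Proof of the lower bound in Theorem 2

Take $f=f_0$. In Design B we reveal the last $p-1$ landmarks of every individual and condition on them, which can only reduce the risk.

We first choose a closed interval $I$ in the image of $\Theta_0$ under the first anchor, shorter than $\min_{j,\theta}(c_{j+1}-c_j)$. At most one warped time of an individual can then fall in $I$. In Design A, let $I$ avoid the values of the $c_j$ at their critical and singular points and at the endpoints of $\Theta$; these values form a countable compact set. In Design B, $c_j\in I$ implies $c_j=\theta_{01}t_j/\theta_1$. We let $I$ avoid the finitely many such values for which $\theta_1$ is a grid point or an endpoint of its range.

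For $\sigma>0$ and $h$ supported in $I$, the density of $x_i$ under $\mu_0+h$ is then a nonnegative function not depending on $h$, plus finitely many terms

$$\int_Iw(u)\,\varphi_\sigma\{x-\zeta(u)-h(u)\mathbf e\}\,du.\tag{11}$$

There is one term for each branch of each $c_j^{-1}$. Here $\varphi_\sigma$ is the $N(0,\sigma^2I_m)$ density and $\mathbf e$ is a coordinate vector. The functions $w$ and $\zeta$ are analytic and bounded on a fixed complex neighbourhood of $I$, and $w\ge c$ on $I$. These bounds are uniform in the revealed landmarks.

Let $\chi$ be smooth and supported in $[0,1]$, with $\max|\chi|=1$. A *bump of width* $b\le1$ is a translate of $ab^s\chi(\cdot/b)$. For a small fixed $a\le 1$, adding to $\mu_0$ any combination of nonoverlapping bumps of equal width, with coefficients in $[-1,1]$, gives a member of $\mathcal M$.

We use the following form of Fano's bound (Tsybakov, 2009, Theorem 2.5). Suppose that $\nu_0,\ldots,\nu_M$, with $M\ge2$, are at mutual distance at least $\delta$, and that their sample distributions satisfy $\mathrm{KL}(P_l,P_0)\le(\log M)/10$. Then the minimax risk is at least $c\delta$. We treat the three terms of $b_1$ in turn.

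*First term.* Fill $I$ with bumps of width $b=c_1'\log n/n$ carrying independent random signs, and reveal all the $\theta_i$. For small $c_1'$, the expected number of bumps visited by no warped time is at least $\lfloor|I|/b\rfloor(1-Cb)^n\ge n^{2/3}$. Changing one $\theta_i$ changes this number by at most one, so its variance is at most $n$ by the Efron–Stein inequality. With probability tending to one, some bump is unvisited. Its sign is independent of the data, so the risk is at least $cb^s$. This argument includes $\sigma=0$.

*Second term.* Let $b=c_2'(\sigma^2\log n/n)^{1/(2s+1)}$. Let $\nu_0=\mu_0$, and let $\nu_l$ add the $l$th of $M=\lfloor|I|/b\rfloor\ge n^{1/(2s+2)}$ bumps. Even with the $\theta_i$ revealed, $\mathrm{KL}(P_l,P_0)\le Cnb^{2s+1}/\sigma^2$. Fano's bound applies for small $c_2'$ and gives $cb^s$.

*Third term.* Write $\Lambda=\Lambda_1$. If $\Lambda$ is bounded, then $\sigma\le C(\sigma^2\log n/n)^{1/(2s+1)}$ and the second term suffices. So assume that $\Lambda$ exceeds a large constant, chosen last. We use moment matching, as is usual for normal mixtures (Rigollet & Weed, 2019; Wu & Yang, 2020). Since $f$ is fixed, the matching has to be achieved through $\mu$ alone.

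Put $N=\lceil2\log_2\Lambda\rceil$ and $\ell=c_3'\sigma N^{1/2}$. Fix an integer $k$ with $\gamma(s-1)(k-1)\ge2$, so that $\sigma^{(s-1)(k-1)}\le n^{-2}\le2^{-N}$. Fill $[-\ell,\ell]$ with $Nk+1$ bumps of width $b=2\ell/(Nk+1)$. Then $b$ is of exact order $\sigma(\log\Lambda)^{-1/2}$, and $b\le\sigma\le\ell$ for large $\Lambda$.

For a combination $h$ of these bumps, consider the integrals

$$\int u^ih(u)^r\,du\qquad(0\le i<N;\ r<k,\ r\text{ odd}).\tag{12}$$

They form a continuous odd map from the boundary of the coefficient cube $[-1,1]^{Nk+1}$ to a space of dimension at most $Nk$. By the Borsuk–Ulam theorem, they all vanish for some $h$ with $\sup|h|=ab^s$. Note that $ab^s\le\sigma^s\le\sigma/2$ for large $n$.

Place $M=\lfloor|I|/(2\ell)\rfloor\ge n^{\gamma/2}$ nonoverlapping translates $h(\cdot-u_l)$ in $I$. Define

$$\nu_0=\mu_0+\sum_lh(\cdot-u_l),\qquad\nu_l=\nu_0-2h(\cdot-u_l).$$

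These functions are at mutual distance $2ab^s$. Let $p_l$ be the density of one observation under $\nu_l$.

Fix $l$ and one term (11). For $|u|\le\sigma$, the centres $\zeta(u_l+u)+h(u)\mathbf e$ are within $C\sigma$ of $\zeta(u_l)$. If $\bar v$ is their average, Jensen's inequality gives

$$p_0(x)\ge c\sigma\,\varphi_\sigma(x-\bar v).\tag{13}$$

Let $\mathcal H=L^2\{dx/\varphi_\sigma(x-\bar v)\}$. For $z\in\mathbb C^m$, direct integration gives $\|\varphi_\sigma(\cdot-\bar v-z)\|_{\mathcal H}^2=\exp(|z|^2/\sigma^2)$. Consider the $\mathcal H$-valued analytic function

$$\Phi(u,z)=w(u_l+u)\,\varphi_\sigma\{\cdot-\zeta(u_l+u)-z\mathbf e\}=\sum_{i,r\ge0}\Phi_{ir}u^iz^r.$$

On the polydisc $|u|\le2\ell$, $|z|\le\sigma$, its norm is at most $C\exp(C\ell^2/\sigma^2)\le C2^{N/4}$, provided that $c_3'$ is small. Cauchy's estimates give $\|\Phi_{ir}\|_{\mathcal H}\le C2^{N/4}(2\ell)^{-i}\sigma^{-r}$.

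The contribution of this term to $p_0-p_l$ is

$$\int_{-\ell}^{\ell}\big[\Phi\{u,h(u)\}-\Phi\{u,-h(u)\}\big]\,du=2\sum_{i\ge0}\sum_{r\text{ odd}}\Phi_{ir}\int u^ih(u)^r\,du.$$

Because the integrals (12) vanish, only terms with $i\ge N$ or $r\ge k$ remain. The norm is therefore at most

$$C\ell\,2^{N/4}\{2^{-N}\sigma^{s-1}+\sigma^{(s-1)k}\}\le C\ell\,2^{-3N/4}\sigma^{s-1}.$$

Apply (13) to each of the finitely many terms, and use the triangle inequality in $L^2(dx/p_0)$. This gives

$$n\int\frac{(p_l-p_0)^2}{p_0}\le Cn\sigma^{2s-1}N2^{-3N/2}\le\frac{Cn\sigma^{2s-1}}{\Lambda^2}=\frac{C\log n}{\Lambda}.$$

The left side, averaged over any revealed landmarks, bounds $\mathrm{KL}(P_l,P_0)$. For large $\Lambda$ it is at most $(\log M)/10$. Fano's bound gives a risk of at least $c\sigma^s(\log\Lambda)^{-s/2}$. ∎

### Proofs of the remaining results

*Proof of Corollary 1.* Both risks are nondecreasing in $\sigma$, because noise can be added to the data.

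For (i), take $\sigma=an^{-1/(2s)}(\log n)^{1/2}$ with fixed $a>0$. The first two terms of $b_1$ are $o\{n^{-1/(2s)}\}$, and $\log\Lambda_1\sim(\log n)/(2s)$. Thus $n^{1/2}R_n$ eventually lies between $ca^s$ and $Ca^s$, with constants independent of $a$. Monotonicity gives both equivalences.

For (ii), if $\gamma<1/(2s+p-2)$, the third term dominates in both $b_1$ and $b_p$, and is of order $\sigma(\log n)^{-1/2}$. If $p=2$ and $\gamma>1/(2s)$, every term of $b_2$ is $o\{n^{-1/(2s)}\}$.

For (iii), compare with $\sigma=n^{-\gamma}$ for arbitrarily small $\gamma$. ∎

*Proof of Theorem 3.* Put $b=\sigma^{2/(2s+p)}+C_4(\log n/n)^{1/p}$. We may assume that $b$ is below a small constant, since otherwise the bound is trivial.

Let $\tilde p_\nu$ be the density of an observation under $(\nu,\tilde f)$, and let $v^\nu(\theta^*)$ be a point of $\Gamma_\nu$ nearest to $x$. Then $|v^\nu(\theta)-v^\nu(\theta^*)|\le2|x-v^\nu(\theta)|$. Since $v^\nu$ is bi-Lipschitz,

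$$|x-v^\nu(\theta)|^2\ge\tfrac12\operatorname{dist}(x,\Gamma_\nu)^2+c|\theta-\theta^*|^2.$$

Integrating gives the first bound below. Restricting the integral to $|\theta-\theta_i|\le\sigma$ gives the second:

$$\tilde p_\nu(x)\le C\sigma^{p-m}\exp\{-\operatorname{dist}(x,\Gamma_\nu)^2/(4\sigma^2)\},\qquad\tilde p_\mu(x_i)\ge c\sigma^{p-m}e^{-|\varepsilon_i|^2}.$$

Write $\nu=\tilde\mu$ and $D(\theta)=\operatorname{dist}\{v^\mu(\theta),\Gamma_\nu\}$. Comparing the likelihoods at $\nu$ and $\mu$ yields

$$\sum_iD(\theta_i)^2\le C\sigma^2\sum_i(1+|\varepsilon_i|^2).$$

Fix a small $\delta>0$, depending only on $s$ and $p$, and then take $C_4$ large. By Chernoff's bound and a union bound over lattice cubes, with probability $1-O(n^{-s})$ we have $\sum_i|\varepsilon_i|^2\le2mn$, and every cube of side $\delta b$ in $\Theta$ contains at least $cnb^p$ of the $\theta_i$. Each such cube then contains a point where $D\le C\sigma b^{-p/2}\le Cb^s$. As $D$ is Lipschitz, $\sup D\le Cb\le\eta_1$, so Lemma 2 applies.

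Take $\theta\in\Omega_j^+$ with $y^\mu(\theta)\in y^\nu(\Omega_j^+)$. On a neighbourhood of $\theta$ of fixed size, the function $(F_j^\mu-F_j^\nu)\circ y^\mu$ has bounded Hölder norm. It is also bounded in absolute value by $CD$, because $F_j^\nu$ is Lipschitz.

Consider the cube of side $b$ centred at $\theta$. The Taylor polynomial of this function at $\theta$ is $O(b^s)$ at some point of every subcube of side $\delta b$. By Markov's inequality for polynomials, its supremum $M$ over the cube satisfies $M\le Cb^s+C_{s,p}\delta M$. For our choice of $\delta$ this gives $M\le Cb^s$.

Lemma 2 now gives $\|\tilde\mu-\mu\|_S\le Cb^s$. The exceptional event contributes $O(n^{-s})$ to the risk. ∎
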